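# Minimax risk of singular value thresholding from one deterministic inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matrix $X_0$ of rank at most $r$ is observed in additive noise $Z$ and estimated by soft thresholding the singular values of the data at level $\lambda$. For Gaussian noise, Donoho and Gavish showed that the least favorable signal is infinitely strong, and they computed the minimax MSE for finite matrices and in the proportional limit.

We derive these results from one elementary inequality. For every $Z$, the Frobenius error lies between $x_r(x_r+4\lambda)^{-1}D(Z)$ and $D(Z)$. Here $x_r$ is the $r$th singular value of $X_0$, and $D(Z)$ is explicit and does not involve the singular values of $X_0$. The upper bound is known. The lower bound takes a few lines and replaces the limiting analysis in earlier proofs. The argument also covers positive semidefinite matrices, where the published statement needs a correction.

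*Key words:* matrix denoising, nuclear norm, singular value thresholding, least-favorable signal, Marčenko–Pastur law.

## 1. Introduction

Let $Y=X_0+Z$ be an $m$-by-$n$ data matrix, $m\le n$, in which the signal $X_0$ has low rank and $Z$ is noise. Singular value soft thresholding (SVST) is the estimator

$$
\hat X_\lambda(Y)=\operatorname*{argmin}_X\ \tfrac12\|Y-X\|_F^2+\lambda\|X\|_*,\qquad \lambda\ge0, \tag{1.1}
$$

where $\|X\|_*$ is the sum of the singular values of $X$. Its mean squared error (MSE), worst-case MSE and minimax MSE are

$$
R(\lambda,X_0)=\frac{1}{mn}\mathbb E\|\hat X_\lambda(X_0+Z)-X_0\|_F^2,
$$

$$
\bar R_r(\lambda)=\sup_{\operatorname{rank}X_0\le r}R(\lambda,X_0),\qquad
\mathcal M_{m,n}(r)=\inf_{\lambda\ge0}\bar R_r(\lambda).
$$

### 1.1. Minimax MSE evaluation

Donoho and Gavish [6, Theorems 1–3] evaluated these quantities for two matrix classes. Let $G$ have i.i.d. $\mathcal N(0,1)$ entries.

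1. *Case Mat.* The signal and the variable in (1.1) are real $m$-by-$n$ matrices, and $Z=G$. Put $\alpha=1$.
2. *Case Sym.* Here $m=n$, the signal and the variable in (1.1) are positive semidefinite, and $Z=(G+G')/\sqrt2$. Put $\alpha=1/2$.

We prove all three theorems, using no result of [6]. In case Mat the statements are the published ones. In case Sym the published formulas are incompatible with the conventions of [6, Section 3.3]. With the conventions above, the published asymptotic formula holds exactly, and we give the correct finite-$n$ formula. Section 8 explains the discrepancy and also solves the problem under the conventions of [6].

### 1.2. Motivation and earlier work

#### 1.2.1. The original proof

In [6], the risk is expressed through Stein's unbiased risk estimate. The estimate is split into quasi-convex pieces, and Anderson's inequality is used to move the signal to infinity. A separate calculation in the supplement evaluates the limiting risk.

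#### 1.2.2. Proximal denoising

The simplest earlier route we know goes through Oymak and Hassibi [10, Theorem 1.1]. For any finite convex penalty, they identify the worst normalized MSE over all noise levels with the mean squared distance from the noise to the scaled subdifferential.

Their upper bound [10, Lemma 4.2] is short, and ours is the same argument. The work is in the lower bound. They replace the penalty by its first-order approximation, analyze the approximate problem, and control the approximation as the noise level tends to zero.

To reach the formulas of [6], one then uses Watson's description of the nuclear norm subdifferential [12] and computes the distance to it. Amelunxen, Lotz, McCoy and Tropp [1, proof of Proposition 4.7] do this with the Hoffman–Wielandt theorem and pass to the Marčenko–Pastur limit. Bellec [3] gives related large-signal lower bounds for seminorm penalties.

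#### 1.2.3. What is simplified

Our lower bound comes from the same inner product inequality as the upper bound. In case Mat, the only additional fact is that a matrix of operator norm at most $\lambda$ has rows and columns of length at most $\lambda$. No derivative, auxiliary optimization problem, compactness argument or singular value perturbation theorem is needed. The proof is specific to SVST, unlike that of [10], and in return it gives a dimension-free bound at every signal strength. The passage to the large-$n$ limit is standard and is included for completeness.

The ingredients have precedents. Lemma 1 is an instance of Moreau's decomposition [9]. Estimate (4.2) resembles the curvature lemma of Vu, Cho, Lei and Rohe [11]. Estimate (4.3) is related to perturbation bounds for polar factors [8] and to regularity results for the nuclear norm subdifferential [5, 13]. The contribution here is the two-sided inequality of Theorem 4 and the resulting proof.

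## 2. Results

Throughout, $1\le r\le m\le n$. Statements apply to both cases unless one is named.

### 2.1. Least-favorable matrix

**Theorem 1 (Strong signals are least favorable).** *For every $\lambda\ge0$ and every signal $C$ of rank exactly $r$,*

$$
\bar R_r(\lambda)=\lim_{\mu\to\infty}R(\lambda,\mu C).
$$

### 2.2. Minimax MSE

Let $\zeta_1\ge\dots\ge\zeta_{m-r}$ be the singular values of the lower right $(m-r)$-by-$(n-r)$ block of $Z$. Put $N=r(m+n-r)$ in case Mat and $N=r(2n-r+1)$ in case Sym.

**Theorem 2 (The finite-$n$ formula).** *We have*

$$
\bar R_r(\lambda)=\frac1{mn}\Big[N+r\lambda^2+\alpha\sum_{i=1}^{m-r}\mathbb E(\zeta_i-\lambda)_+^2\Big]. \tag{2.1}
$$

*This function is strictly convex on $[0,\infty)$ and attains its minimum $\mathcal M_{m,n}(r)$ at a unique point $\lambda_*$.*

In case Mat with $r<n$, put $\lambda=\Lambda\sqrt{n-r}$ and let $W_i$ be the law of the Wishart eigenvalue $\zeta_i^2/(n-r)$. Then (2.1) takes the form given in [6]:

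$$
\frac rm+\frac rn-\frac{r^2}{mn}+\frac{r(n-r)}{mn}\Lambda^2+\frac{n-r}{mn}\sum_{i=1}^{m-r}\int_{\Lambda^2}^\infty(\sqrt t-\Lambda)^2\,dW_i(t).
$$

When $r=m=n$, the parameter $\Lambda$ degenerates. This expression is then identically $1$, which is also the minimum of (2.1).

### 2.3. Asymptotic minimax MSE

Fix $\beta\in(0,1]$, with $\beta=1$ in case Sym. For $0\le\rho<1$ put

$$
\tilde\rho=\beta\rho,\qquad \gamma=\frac{\beta(1-\rho)}{1-\beta\rho},\qquad \gamma_\pm=(1\pm\sqrt\gamma)^2 .
$$

The Marčenko–Pastur density, which has mean $1$, is

$$
p_\gamma(t)=\frac{\sqrt{(\gamma_+-t)(t-\gamma_-)}}{2\pi\gamma t}\,\mathbf 1_{[\gamma_-,\gamma_+]}(t).
$$

Define

$$
\mathbf M(\Lambda)=\rho+\tilde\rho-\rho\tilde\rho+(1-\tilde\rho)\Big[\rho\Lambda^2+\alpha(1-\rho)\int(\sqrt t-\Lambda)_+^2\,p_\gamma(t)\,dt\Big]. \tag{2.2}
$$

Expanding the square gives the three incomplete moments used in [6].

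**Theorem 3 (The asymptotic formula).** *Let $n\to\infty$ with $m/n\to\beta$ and $r/m\to\rho\in[0,1]$. Then $\mathcal M_{m,n}(r)$ converges to a limit $\mathcal M(\rho)$, the minimax asymptotic MSE (AMSE), with the following properties.*

1. *For $\rho<1$, $\ \mathcal M(\rho)=\min_{0\le\Lambda\le\gamma_+}\mathbf M(\Lambda)$.*
2. *For $0<\rho<1$, the minimizer $\Lambda_*$ is unique and positive. It is the only root of*
$$
\rho\Lambda=\alpha(1-\rho)\int(\sqrt t-\Lambda)_+\,p_\gamma(t)\,dt, \tag{2.3}
$$
*and $\lambda_*/\sqrt n\to\sqrt{1-\tilde\rho}\,\Lambda_*$.*
3. *The function $\mathcal M$ is continuous and strictly increasing on $[0,1]$, with $\mathcal M(0)=0$ and $\mathcal M(1)=1$.*

### 2.4. The error for a fixed noise matrix

Partition each $m$-by-$n$ matrix $A$ into blocks $A_{[11]},A_{[12]},A_{[21]},A_{[22]}$, with $A_{[11]}$ of size $r$-by-$r$. Empty blocks have norm zero. Define $D(Z)\ge0$ by

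$$
D(Z)^2=\|Z_{[11]}-\lambda I_r\|_F^2+\|Z_{[12]}\|_F^2+\|Z_{[21]}\|_F^2+\|\hat X_\lambda(Z_{[22]})\|_F^2. \tag{2.4}
$$

**Theorem 4 (A two-sided deterministic bound).** *Let $X_0$ be the $m$-by-$n$ diagonal matrix with diagonal $(x_1,\dots,x_r,0,\dots,0)$, where $x_1\ge\dots\ge x_r\ge0$. Let $Z$ be any matrix of the same size, symmetric in case Sym. Put $\kappa=4\lambda$ in case Mat and $\kappa=2\lambda+2\|Z\|_{\rm op}$ in case Sym. Then*

$$
\frac{x_r}{x_r+\kappa}\,D(Z)\ \le\ \|\hat X_\lambda(X_0+Z)-X_0\|_F\ \le\ D(Z), \tag{2.5}
$$

*where the left side is read as $0$ if $x_r=0$.*

### 2.5. Outline of this paper

Section 3 records the one property of thresholding that we need. Section 4 proves Theorem 4 and deduces Theorem 1. Section 5 proves Theorem 2, and Sections 6 and 7 prove Theorem 3.

## 3. Preliminaries

### 3.1. Scaling and notation

Theorem 1 of [6] is stated for noise $Z/\sqrt n$. Since $\hat X_{c\lambda}(cY)=c\hat X_\lambda(Y)$ for $c>0$, the risk used there is our $R(\sqrt n\lambda,\sqrt nX_0)$. The two statements are therefore equivalent.

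Write $\langle A,B\rangle=\operatorname{tr}(A'B)$. For matrices of whatever size the context requires, let

$$
\mathcal K=\{S:\|S\|_{\rm op}\le\lambda\}\quad\text{(Mat)},\qquad
\mathcal K=\{S=S':S\preceq\lambda I\}\quad\text{(Sym)},
$$

where $\preceq$ is the semidefinite order. If $T\in\mathcal K$, then $T_{ii}\le\lambda$ and $T_{[22]}\in\mathcal K$. If $B\in\mathcal K$ has size $(m-r)$-by-$(n-r)$, then

$$
S_B:=\begin{pmatrix}\lambda I_r&0\\0&B\end{pmatrix}\in\mathcal K .
$$

### 3.2. Soft thresholding and its residual

Write $Y=\sum_i y_iu_iv_i'$. In case Mat this is a singular value decomposition. In case Sym it is a spectral decomposition, with $v_i=u_i$ and signed eigenvalues $y_i$. The solution of (1.1) is

$$
\hat X_\lambda(Y)=\sum_i(y_i-\lambda)_+u_iv_i'. \tag{3.1}
$$

For case Mat this is [4, Theorem 2.1]. In case Sym we have $\|X\|_*=\operatorname{tr}X$, so (1.1) projects $Y-\lambda I$ onto the positive semidefinite cone, which gives (3.1).

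**Lemma 1 (The residual is a nearest point of $\mathcal K$).** *Let $\hat X=\hat X_\lambda(Y)$ and $T=Y-\hat X$. Then $T\in\mathcal K$, and $\langle\hat X,T-S\rangle\ge0$ for all $S\in\mathcal K$. Consequently $\min_{S\in\mathcal K}\|Y-S\|_F=\|\hat X\|_F$.*

*Proof.* By (3.1), $T=\sum_i\min(y_i,\lambda)u_iv_i'\in\mathcal K$, and

$$
\langle\hat X,T-S\rangle=\sum_i(y_i-\lambda)_+(\lambda-u_i'Sv_i)\ge0 .
$$

Hence $\|Y-S\|_F^2=\|\hat X+(T-S)\|_F^2\ge\|\hat X\|_F^2$, with equality at $S=T$. ∎

Applying the last assertion to $Z_{[22]}$ gives

$$
D(Z)=\min_{B\in\mathcal K}\|Z-S_B\|_F. \tag{3.2}
$$

## 4. The least-favorable matrix

*Proof of Theorem 4.* Let $Y=X_0+Z$ and $\hat X=\hat X_\lambda(Y)$. The error $E=\hat X-X_0$ and the residual $T=Y-\hat X$ satisfy $Z=E+T$. Put $d=\sum_{i\le r}(\lambda-T_{ii})$, a sum of nonnegative terms. By Lemma 1, for every $B\in\mathcal K$,

$$
\langle E,T-S_B\rangle=\langle\hat X,T-S_B\rangle+\sum_{i\le r}x_i(\lambda-T_{ii})\ \ge\ x_rd\ \ge\ 0. \tag{4.1}
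$$

*Upper bound.* By (4.1), $\|Z-S_B\|_F^2=\|E+(T-S_B)\|_F^2\ge\|E\|_F^2$. Minimize over $B$ and use (3.2).

*Lower bound.* Take $B=T_{[22]}$. Then $\Delta=T-S_B$ vanishes outside its first $r$ rows and first $r$ columns. For $i\le r$, its $i$th column is $Te_i-\lambda e_i$. In case Mat,

$$
\|Te_i-\lambda e_i\|^2=\|Te_i\|^2-2\lambda T_{ii}+\lambda^2\le2\lambda(\lambda-T_{ii})=\tfrac\kappa2(\lambda-T_{ii}).
$$

In case Sym, $H=\lambda I-T$ has eigenvalues $(\lambda-y_j)_+$, which lie in $[0,\kappa/2]$ because $Y\succeq Z$. So again $\|He_i\|^2\le\frac\kappa2H_{ii}=\frac\kappa2(\lambda-T_{ii})$.

In both cases the same bound holds for the $i$th row. Summing over these rows and columns gives

$$
\|\Delta\|_F^2\le\kappa d. \tag{4.2}
$$

By (4.2), (4.1) and Cauchy–Schwarz, $x_r\|\Delta\|_F^2\le\kappa\langle E,\Delta\rangle\le\kappa\|E\|_F\|\Delta\|_F$. Thus

$$
x_r\|\Delta\|_F\le\kappa\|E\|_F. \tag{4.3}
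$$

Since $Z-S_B=E+\Delta$, we conclude from (3.2) that

$$
x_rD(Z)\le x_r\|E\|_F+x_r\|\Delta\|_F\le(x_r+\kappa)\|E\|_F .
$$

∎

*Proof of Theorem 1.* Consider the maps $Y\mapsto UYV'$ with $U,V$ orthogonal, and $U=V$ in case Sym. They commute with $\hat X_\lambda$ and preserve the Frobenius norm and the law of $Z$. Every signal of rank at most $r$ therefore has the same risk as one of the diagonal form in Theorem 4.

Let $c_r>0$ be the $r$th singular value of $C$. Squaring (2.5) and taking expectations gives

$$
\mathbb E\Big[\Big(\frac{\mu c_r}{\mu c_r+\kappa}\Big)^2D(Z)^2\Big]\le mn\,R(\lambda,\mu C)\le mn\,\bar R_r(\lambda)\le\mathbb ED(Z)^2 .
$$

The fraction increases to $1$ as $\mu\to\infty$. By monotone convergence,

$$
\lim_{\mu\to\infty}R(\lambda,\mu C)=\bar R_r(\lambda)=\frac{\mathbb ED(Z)^2}{mn}. \tag{4.4}
$$

∎

## 5. Worst-case MSE

*Proof of Theorem 2.* By (4.4), it suffices to take the expectation of (2.4). The entries of $Z$ outside $Z_{[22]}$ are centered, and their variances sum to $N$. (In case Sym, diagonal entries have variance $2$.) The first three terms of (2.4) thus contribute $N+r\lambda^2$.

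In case Mat the last term is $\sum_i(\zeta_i-\lambda)_+^2$. In case Sym it is $\sum_i(z_i-\lambda)_+^2$, where the $z_i$ are the eigenvalues of $Z_{[22]}$. The matrices $\pm Z_{[22]}$ have the same law, and

$$
(z-\lambda)_+^2+(-z-\lambda)_+^2=(|z|-\lambda)_+^2 .
$$

So the expectation of this term is $\frac12\sum_i\mathbb E(\zeta_i-\lambda)_+^2$. This proves (2.1).

The bracket in (2.1) is $r\lambda^2$ plus a continuous nonnegative convex function. It is therefore strictly convex and has a unique minimizer. ∎

## 6. Worst-case AMSE

We use two classical limit laws; see [2, Chapters 2 and 3]. Let $G$ be $k$-by-$l$ with i.i.d. $\mathcal N(0,1)$ entries, where $k\le l$ and $k\to\infty$.

- *Marčenko–Pastur.* If $k/l\to\gamma\in(0,1]$, a uniformly chosen eigenvalue of $GG'/l$ converges in law to the density $p_\gamma$.
- *Wigner.* If $k=l$, a uniformly chosen eigenvalue of $(G+G')/\sqrt{2k}$ converges in law to the semicircle law on $[-2,2]$. Its square therefore converges in law to $p_1$.

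For $\rho<1$ and $\tau\ge0$, put $f_n(\tau)=\bar R_r(\tau\sqrt n)$ and $F_\rho(\tau)=\mathbf M(\tau/\sqrt{1-\tilde\rho})$.

**Lemma 2 (Convergence of the risk curve and of its minimum).** *If $m/n\to\beta$ and $r/m\to\rho<1$, then $f_n\to F_\rho$ uniformly on bounded intervals, and $\min_{\tau\ge0}f_n\to\min_{\tau\ge0}F_\rho$.*

*Proof.* Let $\xi_n$ be chosen uniformly among the $\zeta_i/\sqrt n$. Let $\xi=\sqrt{(1-\tilde\rho)t}$, where $t$ has density $p_\gamma$, so that $0\le\xi\le2$. By (2.1) and (2.2),

$$
\begin{aligned}
f_n(\tau)&=\frac N{mn}+\frac rm\tau^2+\alpha\Big(1-\frac rm\Big)\mathbb E(\xi_n-\tau)_+^2,\\
F_\rho(\tau)&=\rho+\tilde\rho-\rho\tilde\rho+\rho\tau^2+\alpha(1-\rho)\,\mathbb E(\xi-\tau)_+^2 .
\end{aligned}
$$

The coefficients in the first line converge to those in the second. Since $(m-r)/(n-r)\to\gamma$, the limit laws give $\xi_n\to\xi$ in distribution. Also $\mathbb E\xi_n^2$ equals $(n-r)/n$ in case Mat and $(n-r+1)/n$ in case Sym, so it tends to $1-\tilde\rho=\mathbb E\xi^2$.

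Hence the $\xi_n^2$ are uniformly integrable, and $\mathbb E(\xi_n-\tau)_+^2\to\mathbb E(\xi-\tau)_+^2$ for each $\tau$. These are monotone functions of $\tau$ with a continuous limit, so the convergence is uniform on bounded intervals.

Finally, $F_\rho$ is nondecreasing on $[2,\infty)$, and

$$
\inf_{\tau\ge2}f_n(\tau)\ge\frac N{mn}+\frac{4r}m\longrightarrow F_\rho(2).
$$

Together with uniform convergence on $[0,2]$, this gives convergence of the minima. ∎

## 7. Minimax AMSE

*Proof of Theorem 3.* **Existence of the limit and part 1.** For $\rho<1$, apply Lemma 2. The minimum may be restricted to $[0,\gamma_+]$, because $\mathbf M$ is nondecreasing beyond $\sqrt{\gamma_+}$ and $\sqrt{\gamma_+}\le\gamma_+$. In particular $\mathcal M(0)=F_0(2)=0$.

For $\rho=1$, note that $D(Z)\le\|Z\|_F$ when $\lambda=0$. Therefore

$$
\frac N{mn}\le\mathcal M_{m,n}(r)\le\frac{\mathbb E\|Z\|_F^2}{mn},
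$$

and both bounds tend to $1$.

**Part 2.** For $0<\rho<1$, the function $F_\rho$ is strictly convex and tends to infinity. Its derivative

$$
F_\rho'(\tau)=2\rho\tau-2\alpha(1-\rho)\mathbb E(\xi-\tau)_+
$$

is negative at $0$. So $F_\rho$ has a unique minimizer $\tau_*>0$, which is the only zero of $F_\rho'$. Rescaling gives (2.3).

For $0<\varepsilon<\tau_*$, Lemma 2 shows that $f_n(\tau_*\pm\varepsilon)>f_n(\tau_*)$ for large $n$. By convexity, the minimizer $\lambda_*/\sqrt n$ of $f_n$ is then within $\varepsilon$ of $\tau_*$.

**Part 3.** Take $m=\lceil\beta n\rceil$ and let $g_n(\rho)=\mathcal M_{m,n}(\max\{1,\lceil\rho m\rceil\})$. Each $g_n$ is nondecreasing because the signal classes are nested. Hence so is the limit $\mathcal M$.

Given $\rho_k\to\rho$, choose $n_k\uparrow\infty$ with $|g_{n_k}(\rho_k)-\mathcal M(\rho_k)|<1/k$. Convergence was proved above for every sequence of ranks with $r/m\to\rho$, so $g_{n_k}(\rho_k)\to\mathcal M(\rho)$. Thus $\mathcal M$ is continuous.

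For strict increase, (4.4) and Lemma 1 give

$$
mn\,\bar R_r(\lambda)-r\lambda^2=\mathbb E\min_{B\in\mathcal K}\Big\|Z-\begin{pmatrix}0_{r\times r}&0\\0&B\end{pmatrix}\Big\|_F^2 .
$$

The set of matrices subtracted from $Z$ shrinks as $r$ grows, so this quantity is nondecreasing in $r$. By Lemma 2, $F_\rho(\tau)-\rho\tau^2$ is nondecreasing in $\rho\in[0,1)$. If $0\le\rho'<\rho<1$ and $\tau_*>0$ minimizes $F_\rho$, then

$$
\mathcal M(\rho')\le F_{\rho'}(\tau_*)\le\mathcal M(\rho)-(\rho-\rho')\tau_*^2<\mathcal M(\rho).
$$

Since $\mathcal M$ is nondecreasing on $[0,1]$, strict increase extends to the endpoint $1$. ∎

## 8. Discussion

- *The symmetric case as published.* Section 3.3 of [6] takes the noise to be $(G+G')/2$ and thresholds singular values without a positivity constraint. The choice $\lambda=0$ then has MSE $(n+1)/(2n)$ at every signal. The Sym formulas of [6] are at least $2\rho-\rho^2$, with $\rho=r/n$ or its limit. They therefore cannot hold under those conventions for large $n$ and $\rho$ near $1$.

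  Our conventions rescale the noise and impose positivity, as the recovery problem in the companion paper [7] does. They yield the published asymptotic formula. For finite $n$, (2.1) differs from the published formula in two ways: it has an extra term $r/n^2$, and its $\zeta_i$ come from a symmetric Gaussian matrix.

  The literal conventions of [6] are also covered by our argument, because case Mat of Theorem 4 holds for every $Z$, symmetric or not. Theorem 1 follows as before, by conjugating the signal to diagonal form. The worst-case MSE at threshold $\lambda/\sqrt2$ is one half of the Sym version of (2.1), with $\alpha$ replaced by $1$. By the proof of Lemma 2, the minimax AMSE is then one half of the Mat value for $\beta=1$.

- *Finite signal strength.* In case Mat, Theorem 4 shows that every signal of rank $r$ satisfies
$$
\Big(1+\frac{4\lambda}{x_r}\Big)^{-2}\bar R_r(\lambda)\le R(\lambda,X_0)\le\bar R_r(\lambda).
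$$
In all dimensions, a signal with $x_r\ge8\lambda/\varepsilon$ thus has risk at least $1-\varepsilon$ times the worst case. The constant $4$ in Theorem 4 cannot be lowered below $2$. Indeed, for $m=n=r=1$ and $Z=-x_1-\lambda$, the error is $x_1$ while $D(Z)=x_1+2\lambda$.

- *Scope.* Monotonicity of the risk in each singular value of the signal, an intermediate step in [6], is neither used nor reproved here. We have also not revisited the further results of [6] on the explicit curves, such as their trigonometric forms and small-$\rho$ expansions, or its lower bound over all estimators.
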